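# Exact stability of the linear-form characterization of stable laws, and goodness-of-fit tests for the Lévy distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several tests for the Lévy distribution compare an observation with a linear form in its independent copies. We determine how much such a comparison can detect. Let $0<\alpha<2$, and let $a_1,\dots,a_k\in(0,1)$ satisfy $\sum a_j^\alpha=1$. Suppose that a continuous law is within Kolmogorov distance $\varepsilon$ of the law of the corresponding linear form. Then its distance from the strictly $\alpha$-stable laws is at most of order $\sup|s|^{-1-\alpha}\varepsilon^{1-\operatorname{Re}s/\alpha}$, where $s\ne\alpha$ runs over the complex roots of $\sum a_j^s=1$. This order is attained for every choice of weights. Stability is therefore at best logarithmic, and for the Lévy distribution with two summands the best order is $(\log 1/\varepsilon)^{-3/4}$. We deduce the exact detection rate of the associated Kolmogorov-type test. We also show that the equal-weight statistics of Bhati–Kattumannil and Lukić–Milošević give inconsistent tests. For positive laws and $\alpha<1$, randomized weights restore linear stability and yield a scale-free test with the optimal rate $n^{-1/2}$.

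***MSC Classification 2020*** 62E10, 60E07, 62G10, 62G20

## 1 Introduction

The Lévy distribution with scale parameter $\lambda>0$ has density
$$f(x;\lambda)=\sqrt{\lambda/2\pi}\;x^{-3/2}e^{-\lambda/2x},\qquad x>0.$$
It is strictly stable with index $\alpha=1/2$. Like every strictly $\alpha$-stable law, it satisfies
$$X\overset d=a_1X_1+\dots+a_kX_k,\qquad\text{where } a_j\in(0,1),\quad\sum_ja_j^\alpha=1, \tag{1}$$
and the $X_j$ are independent copies of $X$. Bhati and Kattumannil [3] and Lukić and Milošević [10] built goodness-of-fit (GOF) tests on this identity, and the tests in [10] have high local Bahadur efficiency against several parametric alternatives. For tests of a different kind, see [12].

A test of this type verifies (1) only up to sampling error. Its value as an omnibus test thus depends on whether an approximate solution of (1) must be close to a stable law, and how close. This is the *stability problem* for the characterization.

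The exact solutions of (1) are well understood [2, 7, 9, 13]. For $\alpha<2$ they are strictly stable if some ratio $\log a_i/\log a_j$ is irrational, and otherwise they also include semistable laws. Less is known about approximate solutions. Shimizu and Davies [14] studied the stability of characterizations of non-normal stable laws. Yanushkevichius and Yanushkevichiene [15] used Diophantine estimates to obtain power-type bounds for P. Lévy's characterization, which imposes two equations simultaneously. To our knowledge, the exact order of stability of (1) has not been found for any $\alpha<2$ and any weights for which (1) is a characterization.

We find this order, in Kolmogorov distance and among all continuous laws, for every $\alpha\in(0,2)$ and all weights in (1). The answer is expressed through the complex roots of $\sum a_j^s=1$. The use of these roots for exact solutions goes back to Linnik (see [7]). Their Diophantine structure is studied by Lapidus and van Frankenhuijsen [8], and their connection with rates in the renewal theorem by Boyer [4], following Carlsson [5]. Lemma 1(a) below is a version of that structure theory.

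Section 2 revisits the existing tests, and Section 3 contains the main theorem. Its consequences for testing are given in Section 4. Section 5 introduces a linearly stable characterization and the resulting test. All proofs are in Appendix A.

We identify laws with their distribution functions and write $\rho$ for the Kolmogorov distance. If $X$ has law $P$, then $TP$ denotes the law of $\sum a_jX_j$. The class of non-degenerate strictly $\alpha$-stable laws is $\mathcal S$. For $\alpha<1$, its members concentrated on $(0,\infty)$ form $\mathcal S_+$, which is the Lévy family when $\alpha=1/2$. Put
$$\Delta(P)=\rho(P,TP),\qquad D(P)=\inf_{S\in\mathcal S}\rho(P,S),\qquad D_+(P)=\inf_{S\in\mathcal S_+}\rho(P,S).$$
For an i.i.d. sample with empirical distribution function $F_n$, the function $TF_n$ is the $V$-empirical distribution function of the linear form. We set $\xi_n=\sqrt n\,(F_n-TF_n)$.

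## 2 On the tests with equal weights

The tests in [3, 10] start from the following result of Ahsanullah and Nevzorov [1].

**Characterization 1.** *A variable $X$ with a density on $(0,\infty)$ has a Lévy distribution if and only if $X\overset d=u^2X_1+(1-u)^2X_2$ for all $u\in(0,1)$.*

They use the single value $u=1/2$, that is, $a_1=a_2=1/4$. Let $\hat\lambda=n/\sum X_i^{-1}$, and for a tuning parameter $a>0$ let
$$\zeta_n(t)=e^{-at}t^{3/2}\int_0^\infty\xi_n(\hat\lambda x/t)\,e^{-x}dx .$$
The statistics $J_{n,a}$ and $R_{n,a}$ of [10], and the statistic $I_n$ of [3], satisfy
$$\sqrt nJ_{n,a}=\sup_{t>0}|\zeta_n(t)|,\qquad \sqrt nR_{n,a}=\int_0^\infty\zeta_n(t)\,dt,\qquad \sqrt nI_n=-\int\xi_n\,dF_n+O(n^{-1/2}). \tag{2}$$

One value of $u$ need not suffice. For $0<\eta\le1/2$, let $P_\eta$ have Laplace transform
$$\exp\Big\{-\frac1{\sqrt{2\pi}}\int_0^\infty(1-e^{-ty})\,y^{-3/2}\big(1+\eta\cos(\pi\log_2y)\big)\,dy\Big\}.$$
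This is one of the classical semistable laws [9]. It has a smooth density and is not a Lévy distribution. Its Lévy density $\ell$ satisfies $8\ell(4y)=\ell(y)$, so $X\overset d=(X_1+X_2)/4$ under $P_\eta$.

**Proposition 1.** *Consider the test that rejects for large values of $J_{n,a}$, $|R_{n,a}|$ or $|I_n|$, calibrated by its null distribution at level $\alpha_0\in(0,1)$. Then*
$$\lim_{\eta\to0}\limsup_{n\to\infty}P_\eta(\text{the test rejects})=\alpha_0 .$$
*In particular, each of these tests is inconsistent against $P_\eta$ for all small fixed $\eta$.*

**Remark 1.** The consistency claim in [10, Remark 1] therefore does not hold, although $P_\eta$ meets its moment condition. The efficiencies computed there for particular alternatives are not affected.

## 3 Stability of the characterization

The natural remedy is to choose weights with incommensurable logarithms. To measure what this achieves, define
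$$\omega(\varepsilon)=\sup\{D(P):\ P\text{ continuous},\ \Delta(P)\le\varepsilon\}.$$
For $\alpha<1$, define $\omega_+$ in the same way, using $D_+$ and continuous laws on $(0,\infty)$. Let
$$\Omega(\varepsilon)=\sup\Big\{|s|^{-1-\alpha}\,\varepsilon^{1-\operatorname{Re}s/\alpha}:\ s\in\mathbb C\setminus\{\alpha\},\ \sum_ja_j^s=1\Big\}.$$

**Theorem 1.** *Let $0<\alpha<2$, and let the weights be as in (1). There are constants $c,C>0$, depending only on $\alpha$ and the weights, such that*
$$c\,\Omega(\varepsilon)\le\omega(\varepsilon)\le C\,\Omega(\varepsilon),\qquad0<\varepsilon\le1 .$$
*For $\alpha<1$ the same holds for $\omega_+$.*

The formula can be read as follows. A root $s$ gives a perturbation $y^{-1-s}$ of the Lévy density that is preserved by $T$. It can be cut off at $y=\varepsilon^{-1/\alpha}$ at a cost of order $\varepsilon$. Positivity up to that point limits its amplitude to $\varepsilon^{1-\operatorname{Re}s/\alpha}$, and its oscillation reduces the effect on the distribution function by the factor $|s|^{-1-\alpha}$. The upper bound says that no continuous law, infinitely divisible or not, does worse.

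Let $\theta=(\log a_j/\log a_1)_{2\le j\le k}$, and let $\|\cdot\|$ denote the distance to $\mathbb Z^{k-1}$. The vector $\theta$ is *badly approximable* if $\inf_{q\in\mathbb N}q^{1/(k-1)}\|q\theta\|>0$. Put $\kappa=(1+\alpha)(k-1)/2$.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold for $\omega$, and for $\omega_+$ when $\alpha<1$.*

1. *$\omega(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $\theta\notin\mathbb Q^{k-1}$.*
2. *For all weights, $\omega(\varepsilon)\ge c(\log1/\varepsilon)^{-\kappa}$ when $\varepsilon\le1/2$.*
3. *$\omega(\varepsilon)=O\big((\log1/\varepsilon)^{-\kappa}\big)$ if and only if $\theta$ is badly approximable.*

Thus no single equation (1) with $\alpha<2$ is Hölder stable. In Characterization 1, the best order available from a single $u$ is $(\log1/\varepsilon)^{-3/4}$. It is attained, for example, when $\log(1-u)/\log u$ is the golden ratio.

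## 4 Detection rates

Let $K_n=\sup_x|\xi_n(x)|$ and $r_n=\Omega(n^{-1/2})$. Under any $S\in\mathcal S$ we have $K_n\le(k+1)\sqrt n\,\rho(F_n,S)$, so the critical values of $K_n$ at a fixed level are bounded.

**Theorem 2.** *Let $0<\alpha<2$, and let the weights be as in (1).*

1. *There is a constant $C$ such that $K_n\to\infty$ in probability, uniformly over continuous $P$ with $D(P)\ge Cr_n$.*
2. *Let $S\in\mathcal S$ and $0<d_n=o(r_n)$. There are laws $P_n$ with smooth densities and $D(P_n)\ge d_n$ for large $n$, under which $(\xi_n,F_n)$ has the same weak limit in supremum norm as under $S$.*

*For $\alpha<1$ both statements also hold for laws on $(0,\infty)$, with $\mathcal S_+$ and $D_+$. If $S$ is a Lévy distribution, then $\hat\lambda$ is consistent under $P_n$.*

Consider any statistic that is a functional of $(\xi_n,F_n)$, and of $\hat\lambda$ in the Lévy case. Suppose that the functional is almost surely continuous at the weak limit and has a continuous limit law. By part 2, the corresponding test, calibrated at $S$, has power against $P_n$ tending to its level. So no such statistic improves on the rate $r_n$ of $K_n$.

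For the Lévy distribution and any fixed $u$, all these tests miss some alternatives at any prescribed distance $o((\log n)^{-3/4})$. When $\theta$ is rational, $r_n$ does not tend to zero and part 1 may be vacuous.

## 5 New goodness-of-fit test

Theorem 1 suggests looking for an equation without additional roots. Let $U$ be uniform on $(0,1)$ and independent of $X_1,X_2$. Let $\bar TP$ be the law of
$$U^{1/\alpha}X_1+(1-U)^{1/\alpha}X_2 .$$
For $\alpha=1/2$ this averages Characterization 1 over $u$. The equation for the roots becomes $2\alpha/(\alpha+s)=1$, whose only solution is $s=\alpha$. The exact fixed points of such maps are known from Durrett and Liggett [6]. We prove the following quantitative form.

**Theorem 3.** *Let $0<\alpha<1$. There is a constant $C_\alpha$ such that, for every law $P$ on $(0,\infty)$,*
$$D_+(P)/C_\alpha\le\rho(P,\bar TP)\le3D_+(P).$$

The statistic $\bar K_n=\sqrt n\,\rho(F_n,\bar TF_n)$ is scale free and requires no parameter estimate. Let $t_n$ be its $(1-\alpha_0)$-quantile under $\mathcal S_+$, and reject when $\bar K_n>t_n$.

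**Corollary 2.** *Let $0<\alpha<1$. Then $t_n\le3\sqrt{\log(2/\alpha_0)/2}$, and for every $n$ and every law $P$ on $(0,\infty)$,*
$$P(\bar K_n\le t_n)\le2\exp\Big\{-\tfrac29\big(\sqrt n\,D_+(P)/C_\alpha-t_n\big)_+^2\Big\}.$$

The test is therefore uniformly consistent whenever $\sqrt nD_+(P)\to\infty$. This rate cannot be improved. Indeed, multiply a null density by $1+n^{-1/2}v$, where $v\ne0$ is continuous, centred and supported in $[1,2]$. The resulting laws are contiguous to the null, and their distance $D_+$ has order $n^{-1/2}$.

## 6 Concluding remarks

For $\alpha<2$, the stability of (1) and the detection rate of the tests based on it are governed by the roots of $\sum a_j^s=1$. Commensurable logarithms of the weights lead to inconsistency, and other fixed weights give at best logarithmic rates. For positive laws, the randomized weights of Section 5 give the parametric rate.

Several questions remain. The constant in Theorem 3 comes from a compactness argument and is not explicit, and we have not studied the small-sample power of $\bar K_n$. We also leave open a two-sided version of Theorem 3, and the exact order of stability when finitely many equations are imposed together.

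## Appendix A – Proofs

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$ and the weights, unless stated otherwise. Put
$$p_j=a_j^\alpha,\qquad l_j=-\log a_j,\qquad L=\alpha^{-1}\log(1/\varepsilon).$$
We take $L$ large, which suffices for Theorem 1 because $\omega$, $\omega_+$ and $\Omega$ are monotone and bounded. The symbol $O(L^{-\infty})$ means $O(L^{-N})$ for every fixed $N$.

Convolution does not increase $\rho$. Hence $\rho(TP,TQ)\le k\rho(P,Q)$ and $\rho(\bar TP,\bar TQ)\le2\rho(P,Q)$. With $\hat f(\tau)=\int f(u)e^{-i\tau u}du$, we also use
$$\Big|\int g\,d(P-Q)\Big|\le\|g'\|_1\,\rho(P,Q),\qquad\|f\|_1^2\lesssim\|\hat f\|_2\,\|(\hat f)'\|_2 . \tag{A1}$$
The second bound is the Carlson–Beurling inequality.

### The roots

Let $M(z)=1-\sum p_je^{l_jz}$, so that $\sum a_j^s=1$ means $M(\alpha-s)=0$. All zeros of $M$ have $\operatorname{Re}z\ge0$. For $q\in\mathbb Z$ put $\tau_q=2\pi q/l_1$ and $B_q=\{\tau:|\tau-\tau_q|\le3\pi/(2l_1)\}$.

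**Lemma 1.** *There is $d_0>0$ with the following properties.*

*(a) If $\|q\theta\|\le d_0$, then $M$ has a zero $z_q=i\tau_q+O(\|q\theta\|)$, and $(i\tau-z_q)/M(i\tau)$ and each of its derivatives are bounded on $B_q$, uniformly in $q$. In this case put $\delta_q=\operatorname{Re}z_q$. If $\|q\theta\|>d_0$, the same bounds hold for $1/M(i\tau)$, and we put $\delta_q=1$. In both cases $\delta_{-q}=\delta_q\asymp\|q\theta\|^2$.*

*(b) The number $A=\sup_{q\ge1}q^{-1-\alpha}e^{-L\delta_q}$ satisfies $\Omega(\varepsilon)\asymp A\gtrsim L^{-\kappa}$.*

*(c) For $y\ge1$, $\ \sum_{q\ge1}\min(q^{-1},y^2q^{-3})\,e^{-L\delta_q}\lesssim Ay^\alpha$.*

*Proof.* (a) Let $\Phi(\zeta,\phi)=1-\sum p_je^{2\pi i\phi_j+l_j\zeta}$, where $\phi_1=0$ and $\phi=(\phi_2,\dots,\phi_k)$ lies in the torus. Then $M(i\tau_q+\zeta)=\Phi(\zeta,q\theta)$. For $\zeta\in iB_0$, the function $\Phi$ vanishes only when all the exponentials equal 1, that is, at $(0,0)$. There $\partial_\zeta\Phi\neq0$.

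The implicit function theorem gives a locally unique smooth zero $\zeta(\phi)=O(\|\phi\|)$. The quotient $\Phi(\zeta,\phi)/(\zeta-\zeta(\phi))$ is smooth. It has no zero on $iB_0$ when $\phi=0$, hence none when $\|\phi\|\le d_0$ with $d_0$ small. Set $z_q=i\tau_q+\zeta(q\theta)$. Compactness gives the bounds in both cases, and uniqueness gives $z_{-q}=\bar z_q$.

If $\delta+i\tau$ is a zero of $M$, taking real parts gives
$$\sum p_j(e^{l_j\delta}-1)=\sum p_je^{l_j\delta}(1-\cos l_j\tau).$$
For $\delta\le1$ it follows that
$$\delta\asymp\sum_j\operatorname{dist}(l_j\tau,2\pi\mathbb Z)^2. \tag{A2}$$
For $z_q$ the right side has order $|\tau-\tau_q|^2+\|q\theta\|^2\asymp\|q\theta\|^2$.

(b) Dirichlet's theorem gives $1\le q\le L^{(k-1)/2}$ with $\|q\theta\|\lesssim L^{-1/2}$, so $A\gtrsim L^{-\kappa}$. By (A2) and local uniqueness, every zero with real part below some $\delta_*>0$ is one of the $z_q$. The other zeros contribute $O(e^{-\delta_*L})$ to $\Omega$, since the roots $s$ stay away from 0. The indices with $\|q\theta\|>d_0$ contribute at most $e^{-L}$ to $A$. Finally, $z_0=0$ and $|\alpha-z_q|\asymp|q|$ for $q\ne0$.

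(c) We first show that
$$\sum_{1\le q\le Q}e^{-L\delta_q}\lesssim AQ^{1+\alpha}. \tag{A3}$$
Suppose that $AQ^{1+\alpha}=e^{-t}$ with $t\ge1$. By the definition of $A$, we have $L\delta_q\ge t$ for $1\le q\le Q$. So, as $q$ runs over any interval of length $Q$, the points $q\theta$ are $c\sqrt{t/L}$-separated on the torus. Comparing volumes, at most $C(1+j)^{(k-1)/2}$ of them satisfy $L\delta_q\le t+j$, for $j\ge0$.

Applied to $[1,Q]$, this bounds the sum in (A3) by $Ce^{-t}$. Applied with $t=1$, it bounds the sum over any interval of length $Q_0=(eA)^{-1/(1+\alpha)}$ by $C$. For $Q>Q_0$ the sum is therefore $O(Q/Q_0)$, and $Q/Q_0\le eAQ^{1+\alpha}$. This proves (A3).

Splitting into dyadic blocks, the sum in (c) is at most a constant times
$$A\sum_{j\ge0}\min\big(2^{j\alpha},\,y^22^{-j(2-\alpha)}\big)\lesssim Ay^\alpha.\qquad\square$$

Separating the cases $\delta\le L^{-1/2}$ and $\delta>L^{-1/2}$, we also record that
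$$e^{-\delta(L-5\sqrt L)}\lesssim e^{-\delta L}+e^{-\sqrt L},\qquad\delta\ge0. \tag{A4}$$

### The upper bound

Let $X$ have a continuous law $P$ with $\Delta(P)\le\varepsilon$. Let $Y=X-X'$, where $X'$ is an independent copy of $X$. Rescale so that $\Pr(|Y|>1)=1/8$. Let $m$ be a median of $X$, and put
$$W=(X-m)\,1\{|X-m|\le e^L\}.$$
Subscripts on $X,Y,W$ indicate independent copies.

For a word $v=j_1\dots j_n$ in the letters $1,\dots,k$, put $a_v=a_{j_1}\cdots a_{j_n}$. Given $0<r<1$, start from the empty word and keep replacing each word with $a_v>r$ by its $k$ one-letter extensions. This standard construction ends with a finite set $\Lambda=\Lambda(r)$. Writing $a_*=\min a_j$, we have
$$\sum_{v\in\Lambda}a_v^\alpha=1,\qquad a_*r<a_v\le r,\qquad|\Lambda|\asymp r^{-\alpha}.$$
There are fewer than $|\Lambda|$ replacements, and each changes the law of $\sum a_vX_v$ by at most $\varepsilon$. Hence
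$$\rho\Big(X,\sum_{v\in\Lambda}a_vX_v\Big)\le|\Lambda|\,\varepsilon. \tag{A5}$$

**Lemma 2.** *We have $\Pr(W\ne X-m)\lesssim\varepsilon$, and for some constant $C_0>1$,*
$$\Pr(|W|>x)\lesssim x^{-\alpha}\quad(x>0),\qquad\Pr(x<|W|\le C_0x)\gtrsim x^{-\alpha}\quad(1\le x\le e^{L/2}). \tag{A6}$$
*Moreover, $b=m(\sum a_j-1)$ satisfies $|b|\lesssim1$, and $\rho(W,\sum a_jW_j+b)\lesssim\varepsilon$.*

*Proof.* Let $C_1e^{-L}\le r<1$, with $C_1$ so large that $4|\Lambda|\varepsilon\le1/16$ and $a_*C_1\ge1$. By (A5),
$$1/16\le\Pr\big(|{\textstyle\sum}a_vY_v|>1\big)\le3/16 .$$
Lévy's inequality for symmetric variables gives $\Pr(\max a_v|Y_v|>1)\le3/8$. By independence, $\sum\Pr(a_v|Y|>1)\le\log(8/5)$. Varying $r$ and using monotonicity, we obtain $\Pr(|Y|>x)\lesssim x^{-\alpha}$ for $0<x\le e^L$.

In particular, $E[Y^2;|Y|\le x]\lesssim x^{2-\alpha}$ in this range. For $0<c_0<1$, truncation and Chebyshev's inequality give
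$$1/16\le\sum\Pr(a_v|Y|>c_0)+Cc_0^{2-\alpha}.$$
For small fixed $c_0$ this yields $\Pr(|Y|>c_0/r)\gtrsim r^\alpha$. So $\Pr(|Y|>x)\gtrsim x^{-\alpha}$ for $1\le x\le ce^L$.

The first assertions now follow, with $C_0$ large, from the symmetrization inequalities
$$\tfrac12\Pr(|Y|>2x)\le\Pr(|X-m|>x)\le2\Pr(|Y|>x).$$
The bound on $\rho$ follows from $\Delta(P)\le\varepsilon$. By (A6), each of $W$ and $\sum a_jW_j$ lies in a fixed interval with probability at least $3/4$. This forces $|b|\lesssim1$. $\square$

Call $g\in C^3(0,\infty)$ *admissible* if
$$|g^{(j)}(y)|\le y^{2-j}\quad(0<y\le1,\ 0\le j\le3),\qquad\int_1^\infty\big(|g'|+|g''|+|g'''|\big)\le1.$$
The next lemma is the main step. It shows that the tails of $W$ act on such functions like exact power tails, up to an error of order $A$.

**Lemma 3.** *There are $c_\pm\ge0$, depending on $P$, with $c_++c_-\asymp1$, such that for all admissible $g$ and all $w\in[2\sqrt L,3\sqrt L]$,*
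$$e^{\alpha w}E\big[g(\pm We^{-w});\ \pm W>0\big]=c_\pm\int_0^\infty g(y)\,y^{-1-\alpha}dy+O(A). \tag{A7}$$
*If $\alpha<1$ and $P$ is concentrated on $(0,\infty)$, then $c_-=0$.*

*Proof.* The two signs are treated alike, so we take the plus sign. Define a finite measure $G$ by
$$\int\phi\,dG=E[W^\alpha\phi(\log W);\ W>0].$$
By (A6), $\sup_wG([w,w+1])\lesssim1$. With $h(u)=e^{\alpha u}g(e^{-u})$, the left side of (A7) is $(G*h)(w)$, and the integral on the right is $\int h$. Let $\mathcal Mf(w)=f(w)-\sum p_jf(w+l_j)$. This operator has Fourier multiplier $M(i\tau)$.

*Step 1: an approximate renewal equation.* Let $\phi\in C^1$ be supported in $[-1,1]$, with $|\phi|,|\phi'|\le1$. Put $\gamma(y)=y^\alpha\phi(-\log y)1\{y>0\}$ and $x=e^w$, where $w\ge\sqrt L/2$. Then
$$\mathcal M(G*\phi)(w)=x^\alpha\Big(E\gamma(W/x)-\sum_jE\gamma(a_jW_j/x)\Big).$$
By Lemma 2 and (A1), replacing $W$ by $\sum a_jW_j+b$ in the first expectation changes it by $O(\varepsilon)$. Now consider the bounded variable
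$$\gamma\big((\textstyle\sum a_jW_j+b)/x\big)-\sum\gamma(a_jW_j/x).$$
It vanishes if no $|W_j|$ exceeds $x^{3/4}$. If exactly one does, it is $O(x^{-1/4})$, and it vanishes unless that $|W_j|$ is at least $cx$. Two or more exceed $x^{3/4}$ with probability $O(x^{-3\alpha/2})$. Therefore
$$|\mathcal M(G*\phi)(w)|\lesssim e^{-\alpha(L-w)}+e^{-w/4}+e^{-\alpha w/2}.$$

Next let $|\phi(u)|+|\phi'(u)|\le C_N(1+|u|)^{-N}$ for all $N$. Cut $\phi$ into pieces supported in intervals of length 2. Apply the last bound to the pieces centred within $\sqrt L/2$ of the origin, and the local bound on $G$ to the others. This gives
$$\mathcal M(G*\phi)(w)=O(L^{-\infty}),\qquad\sqrt L\le w\le L-\sqrt L, \tag{A8}$$
with constants that depend on $\phi$ only through the $C_N$.

*Step 2: one frequency band at a time.* Choose $\chi$ so that $\hat\chi\ge0$ is smooth, supported in $B_0$, and satisfies $\sum_q\hat\chi(\tau-\tau_q)^2=1$. Then $\hat\chi(0)=1$. Put $\chi_q(u)=e^{i\tau_qu}\chi(u)$ and $G_q=G*\chi_q$. The functions $G_q$ are uniformly bounded.

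If $\|q\theta\|\le d_0$, define $\phi_q$ by
$$\hat\phi_q(\tau)=\hat\chi_q(\tau)\,(i\tau-z_q)/M(i\tau).$$
By Lemma 1(a), the bound (A8) applies uniformly to $\phi_q/(1+|q|)$. Hence
$$G_q'-z_qG_q=\mathcal M(G*\phi_q)=(1+|q|)\,O(L^{-\infty})\quad\text{on }[\sqrt L,L-\sqrt L].$$
Solve this differential equation backwards from $w_1=L-\sqrt L$. Since $\operatorname{Re}z_q\ge0$,
$$G_q(w)=e^{-z_q(w_1-w)}G_q(w_1)+(1+|q|)\,O(L^{-\infty}).$$
If $\|q\theta\|>d_0$, the choice $\hat\phi_q=\hat\chi_q/M(i\tau)$ gives $G_q=|q|\,O(L^{-\infty})$ on the same interval.

Put $c^\circ=G_0(w_1)$. Using (A4), we obtain for $\sqrt L\le w\le4\sqrt L$ and $q\ne0$ that
$$G_0(w)=c^\circ+O(L^{-\infty}),\qquad|G_q(w)|\lesssim e^{-L\delta_q}+|q|\,O(L^{-\infty}). \tag{A9}$$

*Step 3: the test function.* Take a smooth partition of unity $(\pi_n)_{n\ge0}$ on $(0,\infty)$. Let $\pi_0$ be supported in $(0,e]$, and for $n\ge1$ let $\pi_n(y)=\pi_1(e^{1-n}y)$ be supported in $[e^{n-1},e^{n+1}]$. Put
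$$g_n=\pi_n\cdot(g-g(e^n))\quad(n\ge1),\qquad g_0=\pi_0g+\sum_{n\ge1}g(e^n)\pi_n,\qquad h_n(u)=e^{\alpha u}g_n(e^{-u}).$$
Then $h=\sum h_n$. Let $\beta_0=1$, and for $n\geq1$ let $\beta_n$ be the integral of $|g'|+|g''|+|g'''|$ over $[e^{n-1},e^{n+1}]$. Thus $\sum\beta_n\le3$, and $|g-g(e^n)|\le\beta_n$ on that interval.

The derivative $h_n^{(j)}$ is a linear combination of the functions $y^{i-\alpha}g_n^{(i)}(y)$, $i\le j$, where $y=e^{-u}$. Hence $\|h_n^{(j)}\|_1\lesssim\beta_ne^{(j-1-\alpha)n}$ for $j=1,3$. For $n=0$ this uses $|g|\le2$ and $0<\alpha<2$.

For $q\ne0$, the inverse Fourier transform of $\hat\chi_q(\tau)(i\tau)^{-j}$ has $L^1$-norm $O(|q|^{-j})$, by (A1). Consequently
$$\|h*\chi_q\|_1\lesssim\sum_{n\ge0}\beta_ne^{-\alpha n}\min\big(|q|^{-1},e^{2n}|q|^{-3}\big)\lesssim|q|^{-1-\alpha}. \tag{A10}$$

*Step 4: summation.* By (A10), the series $h=\sum_qh*\chi_q*\chi_q$ converges uniformly. So
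$$(G*h)(w)=\sum_q\int(h*\chi_q)(u)\,G_q(w-u)\,du .$$
The terms with $|q|>L^{\kappa/\alpha}$ total $O(L^{-\kappa})=O(A)$.

Since $h$ decays exponentially at both ends, $|h*\chi_q|\le|h|*|\chi|$ has integral $O(L^{-\infty})$ over $|u|>\sqrt L$. We may therefore use (A9) in the remaining terms, whose number is polynomial in $L$. The term $q=0$ gives $c^\circ\int h+O(L^{-\infty})$. By the first bound in (A10) and Lemma 1(c), the others total $O(A\sum\beta_n)+O(L^{-\infty})=O(A)$. This proves (A7) with $c^\circ$ in place of $c_+$.

Finally, fix a smooth $g_*\ge0$ with compact support in $(0,\infty)$ and equal to 1 on $[1,C_0]$. Define $c_\pm$ so that (A7) holds without error for $g=g_*$ and $w=2\sqrt L$. A constant multiple of $g_*$ is admissible, so $c_+=c^\circ+O(A)$, and (A7) remains valid. Clearly $c_\pm\ge0$, and $c_++c_-\asymp1$ by (A6).

If $\alpha<1$, then $\sum a_j\neq1$, so $|m|\lesssim1$ by Lemma 2. For positive $X$ we then have $W\ge-C$, and hence $c_-=0$. $\square$

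**Proof of the upper bound in Theorem 1.** Take $r=e^{-2\sqrt L}$ and $\Lambda=\Lambda(r)$. By (A5) and Lemma 2, $P$ is within $O(L^{-\infty})$ of a translate of the law of $W_\Lambda=\sum a_vW_v$. We compare this law with its accompanying infinitely divisible law, and then with a stable law.

Let $\nu_1$ be the sum of the laws of $a_vW$ over $v\in\Lambda$, restricted to $\mathbb R\setminus\{0\}$. Let $\nu_0$ have density $c_\pm|y|^{-1-\alpha}$ on $\{\pm y>0\}$. For $0\le\mu\le1$ put $\nu_\mu=(1-\mu)\nu_0+\mu\nu_1$. By (A6),
$$\nu_\mu(|y|>x)\lesssim x^{-\alpha}\quad(x>0),\qquad\nu_\mu(x<|y|\le C_0x)\gtrsim x^{-\alpha}\quad(r\le x\le1). \tag{A11}$$
Fix a smooth compactly supported function $\iota$ with $\iota(y)=y$ on $[-1,1]$. Let $Q_\mu$ have characteristic exponent
$$-\tfrac12r^{2-\alpha}t^2+\int\big(e^{ity}-1-it\iota(y)\big)\,\nu_\mu(dy),$$
and let $f_\mu$ be its density.

*Smoothness.* Restricting the integral to $|y|\le1$ gives the exponent $\Psi$ of a convolution factor of $Q_\mu$. By (A11), $|\Psi'(t)|\lesssim|t|$.

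Also $-\operatorname{Re}\Psi(t)\gtrsim|t|^\alpha$ for $|t|\ge1$. For $|t|\le1/(C_0r)$ this follows from (A11) with $x=1/(C_0|t|)$, and for larger $|t|$ it follows from the Gaussian term. Applying (A1) to this factor gives
$$\|f_\mu^{(j)}\|_1\lesssim1\quad(j\le3),\qquad\text{and hence}\qquad\|f_\mu^{(j)}\|_\infty\lesssim1\quad(j\le2). \tag{A12}$$

*From $W_\Lambda$ to $Q_1$.* Fix $\beta$ with $\alpha/2<\beta<\min(\alpha,1)$. By (A6), the characteristic function $\varphi$ of $W$ satisfies $|1-\varphi(t)|\lesssim|t|^\beta$. Therefore
$$\Big|\prod_v\varphi(a_vt)-\prod_ve^{\varphi(a_vt)-1}\Big|\le\sum_v|1-\varphi(a_vt)|^2\lesssim r^{2\beta-\alpha}|t|^{2\beta}.$$
By Esseen's smoothing inequality and (A12), for every $H>0$ the distance from $W_\Lambda-\int\iota\,d\nu_1$ to $Q_1$ is
$$O\big(r^{2\beta-\alpha}H^{2\beta}+r^{2-\alpha}H^2+H^{-1}\big).$$
Taking $H$ to be a small power of $1/r$ makes this $O(L^{-\infty})$.

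*From $Q_1$ to $Q_0$.* Differentiating the inversion formula with respect to $\mu$ gives
$$Q_1(x)-Q_0(x)=\int_0^1\!\!\int g_{\mu,x}\,d(\nu_1-\nu_0)\,d\mu,\qquad g_{\mu,x}(y)=Q_\mu(x-y)-Q_\mu(x)+\iota(y)f_\mu(x).$$
By (A12), the functions $g_{\mu,x}(\pm y)$, $y>0$, become admissible after division by a constant independent of $\mu$ and $x$. Apply Lemma 3 with $w=-\log a_v$, multiply by $a_v^\alpha$, and sum over $\Lambda$. This shows that the inner integral is $O(A)$.

Removing the Gaussian factor from $Q_0$ costs $O(r^{1-\alpha/2})$, because the stable factor has bounded density. We have thus found a stable law $S'$, with Lévy measure $\nu_0$, such that $\rho(P,S')\lesssim A$.

*Strict stability.* We may assume that $A$ is smaller than a suitable constant, since otherwise there is nothing to prove. We have
$$\rho(S',TS')\le\varepsilon+(k+1)\rho(P,S')\lesssim A.$$
The law $TS'$ is a translate of $S'$, say by $b'$. So every interval of length $|b'|$ has $S'$-mass $O(A)$. Since $c_\pm\lesssim1$, some interval of bounded length has mass at least $1/2$. Hence $|b'|\lesssim A$.

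If $\alpha\ne1$, then $S'$ is a strictly stable law translated by $b'/(\sum a_j-1)$. Its density is bounded, so undoing the translation costs $O(A)$.

If $\alpha=1$, the exponent of $S'$ has the form
$$-\tfrac\pi2(c_++c_-)|t|-i(c_+-c_-)\,t\log|t|+ib''t .$$
Here $b'=(c_+-c_-)\sum a_jl_j$, so $|c_+-c_-|\lesssim A$. Deleting the logarithmic term gives a strictly stable law, at a cost $O(A)$ by Fourier inversion.

Thus $D(P)\lesssim A\asymp\Omega(\varepsilon)$. If $\alpha<1$ and $P$ is concentrated on $(0,\infty)$, then $c_-=0$, and the law obtained belongs to $\mathcal S_+$. $\square$

### The lower bound

**Lemma 4.** *Let $S\in\mathcal S$, and allow the constants to depend on $S$. For all small $\varepsilon,\eta>0$ there is an infinitely divisible law $P=P_{\varepsilon,\eta}$, with a smooth density, such that*
$$\Delta(P)\lesssim\eta\varepsilon,\qquad D(P)\gtrsim\eta\,\Omega(\varepsilon).$$
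*As $\eta\to0$, $P_{\varepsilon,\eta}\to S$ weakly, uniformly in $\varepsilon$. If $S\in\mathcal S_+$, then $P$ is the convolution of a fixed member of $\mathcal S_+$ with a law on $[0,\infty)$.*

*Proof.* After scaling, and reflecting if necessary, $S$ has Lévy density $y^{-1-\alpha}$ on $(0,\infty)$. Choose a root $s=\sigma+i\tau\ne\alpha$, with $\tau\ge0$, that attains at least half of the supremum $\Omega(\varepsilon)$. Put $\delta=\alpha-\sigma\geq0$.

Since $\Omega(\varepsilon)\gtrsim L^{-\kappa}$, we have $\delta\to0$ as $\varepsilon\to0$. As $\alpha$ is an isolated root, we may assume $\sigma\ge\alpha/2$ and $\tau\gtrsim1$.

For non-real $s$ with $0<\operatorname{Re}s<2$, we have the standard formula
$$\psi_s(t):=\Gamma(-s)(-it)^s=\int_0^\infty\big(e^{ity}-1-ity1\{y\le1\}\big)y^{-1-s}dy-\frac{it}{s-1}.$$
Let $\varphi_S$ be the characteristic function of $S$. Define $\varphi_P=\varphi_Se^\psi$, where
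$$\psi(t)=\eta e^{-\delta L}\Big(\frac{\psi_s(t)+\psi_{\bar s}(t)}2-\int_{e^L}^\infty(e^{ity}-1)\,y^{-1-\sigma}\cos(\tau\log y)\,dy\Big).$$
This multiplies the Lévy density of $S$ on $(0,e^L]$ by
$$1+\eta\,(ye^{-L})^\delta\cos(\tau\log y)\ge\tfrac12$$
and adds a real drift. So $P$ is an infinitely divisible law with a stable convolution factor, and it has a smooth density. For $\alpha<1$ we have $\psi_s(t)=\int_0^\infty(e^{ity}-1)y^{-1-s}dy$, which gives the assertion about $\mathcal S_+$.

*The bound on $\Delta(P)$.* We have $\sum_j\psi_s(a_jt)=\psi_s(t)$, and likewise for $\bar s$. The last term of $\psi$ is the Fourier transform of a signed measure of total variation $O(\eta e^{-\delta L}e^{-\sigma L})=O(\eta\varepsilon)$. Hence $TP$ is the convolution of $P$ with the convolution exponential of a signed measure of total variation $O(\eta\varepsilon)$. This gives $\Delta(P)\lesssim\eta\varepsilon$.

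*The bound on $D(P)$.* Put $\Gamma_*=e^{-\delta L}|s|^{-\sigma-1/2}$. Then
$$|s|^{1/2}\Omega(\varepsilon)\lesssim\Gamma_*\lesssim1,\qquad\varepsilon=o(\Gamma_*).$$
For $t>0$, Stirling's formula gives $|\psi_s(t)|\asymp|s|^{-\sigma-1/2}t^\sigma$, while $|\psi_{\bar s}(t)|=e^{-\pi\tau}|\psi_s(t)|$. Thus $\psi=O(\eta\Gamma_*)$ on bounded sets, which proves the weak convergence.

The map $\bar T$ fixes every member of $\mathcal S$, so $\rho(P,\bar TP)\le3D(P)$. Expanding $e^\psi$ and using $2EU^{s/\alpha}=2\alpha/(s+\alpha)$, we find for $1\le t\le2$ that
$$\frac{\varphi_P(t)-\varphi_{\bar TP}(t)}{\varphi_S(t)}=\frac{\eta e^{-\delta L}}2\Big(\frac{s-\alpha}{s+\alpha}\psi_s(t)+\frac{\bar s-\alpha}{\bar s+\alpha}\psi_{\bar s}(t)\Big)+O(\eta^2\Gamma_*^2+\eta\varepsilon).$$
Fix a smooth probability density $p$ supported in $[1,2]$, and put
$$g(x)=\int p(t)\,t^{-s}\varphi_S(t)^{-1}e^{itx}dt.$$
The function $t^{-s}\psi_s(t)$ is constant on $[1,2]$. Both $|s-\alpha|/|s+\alpha|$ and $1-e^{-\pi\tau}$ are bounded below. So, for small $\eta$ and $\varepsilon$,
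$$\Big|\int g\,d(P-\bar TP)\Big|\gtrsim\eta\Gamma_* .$$
On the other hand, (A1) gives $\|g'\|_1\lesssim|s|^{1/2}$. Hence $D(P)\gtrsim\eta\Gamma_*|s|^{-1/2}\gtrsim\eta\,\Omega(\varepsilon)$. $\square$

**Proof of the lower bound in Theorem 1.** Apply Lemma 4 with a fixed $S$ and a small fixed $\eta$. For $\omega_+$, take $S\in\mathcal S_+$ and use $D_+\ge D$. $\square$

**Proof of Corollary 1.** By Theorem 1 and Lemma 1, $\omega(\varepsilon)\asymp A\gtrsim L^{-\kappa}$, which is part 2. Moreover, $A\to0$ exactly when $\delta_q>0$ for all $q\ge1$, which is part 1.

If $\theta$ is badly approximable, then
$$A\le\sup_{q\geq1}q^{-1-\alpha}\exp\big(-cLq^{-2/(k-1)}\big)\lesssim L^{-\kappa}.$$
If $\theta\notin\mathbb Q^{k-1}$ is not badly approximable, take a sequence of $q$ with $q\|q\theta\|^{k-1}\to0$, and let $L=\|q\theta\|^{-2}$. Then $L^\kappa A\gtrsim(q\|q\theta\|^{k-1})^{-1-\alpha}\to\infty$. Rational $\theta$ is covered by part 1. $\square$

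### The tests

**Lemma 5.** *Let $S\in\mathcal S$, and let continuous laws $P_n$ satisfy $P_n\to S$ weakly and $\sqrt n\Delta(P_n)\to0$. Then, under $P_n$, the pair $(\xi_n,F_n)$ converges weakly in supremum norm to $(\xi,S)$. Here $\xi$ is a centred Gaussian process that does not depend on the sequence $(P_n)$. Its paths are continuous and vanish at $\pm\infty$.*

*Proof.* By the quantile transformation and the almost sure representation of Donsker's theorem, we may assume that $e_n=\sqrt n(F_n-P_n)$ converges uniformly to $e=\mathbb B\circ S$, where $\mathbb B$ is a Brownian bridge. Replacing the $k$ factors of $TF_n$ one at a time gives
$$\xi_n(x)=e_n(x)-\sum_j\int e_n\Big(\frac{x-y}{a_j}\Big)Q_{n,j}(dy)+O\big(\sqrt n\Delta(P_n)\big).$$
Here $Q_{n,j}$ is the law of $\sum_{i\ne j}a_iZ_i$, with independent $Z_i$ of law $F_n$ for $i<j$ and $P_n$ for $i>j$.

The laws $Q_{n,j}$ converge in $\rho$ to the law $Q_j$ obtained when all $Z_i$ have law $S$. The function $e$ is a uniform limit of smooth compactly supported functions. By (A1), $\xi_n$ therefore converges uniformly to
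$$\xi(x)=e(x)-\sum_j\int e\Big(\frac{x-y}{a_j}\Big)Q_j(dy).\qquad\square$$

**Proof of Theorem 2.** For part 1, let $\varepsilon_n=n^{-1/2}\log n$. By Lemma 1(b) and (A4), $\Omega(\varepsilon_n)\lesssim r_n$. So, by Theorem 1, the condition $D(P)\ge Cr_n$ with $C$ large forces $\Delta(P)>\varepsilon_n$. Then
$$K_n\ge\log n-(k+1)\sqrt n\,\rho(F_n,P),$$
and the last term is bounded in probability, uniformly in $P$.

For part 2, apply Lemma 4 with $\varepsilon=n^{-1/2}$ and $\eta=Cd_n/r_n\to0$, and then apply Lemma 5. The arguments for positive laws are identical.

If $S$ is a Lévy distribution, each $P_n$ stochastically dominates a fixed Lévy law, so $EX^{-2}$ is bounded along the sequence. Hence $EX^{-1}\to1/\lambda$, and Chebyshev's inequality gives $\hat\lambda\to\lambda$ in probability. $\square$

**Proof of Proposition 1.** Let $\eta_n\to0$ arbitrarily. Lemma 5 applies to $P_{\eta_n}$, with $S$ the standard Lévy law, and $\hat\lambda\to1$ as in the preceding proof. The statistics (2) therefore have the same limits as under $S$.

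These limits are non-degenerate, because the first projections of the kernels are non-constant [3, 10]. Each is a normal variable or the supremum norm of a non-zero centred Gaussian process, so it has a continuous distribution function. Hence the power against $P_{\eta_n}$ tends to $\alpha_0$. As this holds for every sequence $\eta_n\to0$, a diagonal argument gives the claim. $\square$

**Proof of Theorem 3.** The right inequality holds because $\bar T$ is 2-Lipschitz and fixes $\mathcal S_+$.

For the left inequality, put $V_1=U^{1/\alpha}$ and $V_2=(1-U)^{1/\alpha}$. Let $Z$ be independent of $U$ and have the law $S$ with Laplace transform $e^{-t^\alpha}$. We use the following consequence of the change of variables formula.

$(*)$ If $f_n\to f$ in $C^1$ on compact subsets of $(0,1)$, and $f'$ has finitely many zeros, then $f_n(U)\to f(U)$ in total variation.

Suppose that $D_+(P_n)>n\rho(P_n,\bar TP_n)$ for all $n$. Then $\rho(P_n,\bar TP_n)\to0$. The laws $Q_n=\bar TP_n$ satisfy
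$$D_+(Q_n)>\tfrac12(n-1)\,\rho(Q_n,\bar TQ_n). \tag{A13}$$
Rescale so that the Laplace transform of $Q_n$ equals $e^{-1}$ at 1.

*Convergence to $S$.* Let $\ell$ be the Laplace transform of a vague subsequential limit of $P_n$ on $[0,\infty)$. Then $\ell(1)=e^{-1}$ and $\ell(t)=E[\ell(V_1t)\ell(V_2t)]$. So $v(x)=\ell(x^{1/\alpha})$ solves
$$xv(x)=\int_0^xv(y)v(x-y)\,dy.$$
The Laplace transform $\tilde v>0$ of $v$ satisfies $-\tilde v'=\tilde v^2$. Thus $v$ is an exponential, and $v(x)=e^{-x}$ by the normalization. Hence $P_n\to S$ weakly.

By $(*)$, the law of $V_1x+V_2y$ is continuous in total variation for $(x,y)\in(0,\infty)^2$. Skorokhod's representation then shows that $Q_n\to S$ in total variation.

*Linearization.* Put $H_n=(Q_n-S)/\rho(Q_n,S)$. This function vanishes on $(-\infty,0]$, has supremum norm 1, and satisfies $\int_0^\infty e^{-x}H_n(x)\,dx=0$. Define
$$\mathcal LH(x)=2EH\big((x-V_2Z)/V_1\big).$$
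Expand the quadratic map $\bar T$ at $S$. The quadratic term has supremum norm at most $\rho(Q_n,S)\|Q_n-S\|_{TV}$. Together with (A13), this gives $\|H_n-\mathcal LH_n\|_\infty\to0$.

Choose $x_n>0$ with $|\mathcal LH_n(x_n)|\to1$. Along a subsequence, $x_n\to x_*\in[0,\infty]$. We exclude each possibility.

*Case $x_*=0$.* Here $|\mathcal LH_n(x_n)|\le2\Pr(V_2Z<x_n)\to0$, a contradiction.

*Case $0<x_*<\infty$.* Let $H$ be a weak-$*$ subsequential limit of $H_n$ in $L^\infty$. The density of $(x-V_2Z)/V_1$ depends continuously on $x$ in $L^1$. So $H=\mathcal LH$ a.e. and $|\mathcal LH(x_*)|=1$.

Put $\tilde H(t)=t\int_0^\infty e^{-tx}H(x)\,dx$ and $v(x)=e^x\tilde H(x^{1/\alpha})$. The equation $H=\mathcal LH$ becomes
$$v(x)=\frac2x\int_0^xv(y)\,dy. \tag{A14}$$
Its solutions are the linear functions $v(x)=cx$. Since $v(1)=0$, we get $H=0$, a contradiction.

*Case $x_*=\infty$.* Let $H$ be a weak-$*$ subsequential limit of $H_n(x_n\,\cdot)$. By $(*)$, applied conditionally on $Z$, the variable $(y-V_2Z/x_n)/V_1$ tends to $y/V_1$ in total variation for each $y>0$. So $H(y)=2EH(y/V_1)$ a.e. and $|2EH(1/V_1)|=1$.

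Now $v(x)=H(x^{-1/\alpha})$ solves (A14) a.e. and is bounded. Hence $H=0$, again a contradiction. $\square$

**Proof of Corollary 2.** We have $|\bar K_n-\sqrt n\,\rho(P,\bar TP)|\le3\sqrt n\,\rho(F_n,P)$. Both claims follow from Theorem 3 and the inequality $\Pr(\sqrt n\,\rho(F_n,P)\ge x)\le2e^{-2x^2}$, valid for every $P$, $n$ and $x\ge0$ [11]. $\square$
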